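# Descent from an Arbitrary Starting Point: The Cost of Diminishing Every Violation in Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** We study methods that evaluate gradients only at their iterates and that, at every step, strictly improve each violated constraint and keep the others satisfied. The $m$ constraints are convex with $L$-Lipschitz gradients, and some point within distance $R$ of the start satisfies them with margin $\sigma$. The numbers $L,R,\sigma$ are known, and $\kappa=LR^2/\sigma$.

For initial violations of order $\sigma$, one such method reaches the interior of the feasible region with $O(\sqrt\kappa)$ evaluations, independently of $m$ and of the dimension. This order is optimal even among unrestricted deterministic first-order methods. The method uses the individual constraint values at trial points. With yes/no tests alone, as in a line search, $\Omega(\min\{\kappa,m\})$ steps and tests are necessary, and for $m\le\kappa$ a barrier method needs $O(\sqrt{m\kappa}\log(2\kappa/m))$. Larger initial violations cost logarithmic factors.

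## 1. Introduction

Gaul and Hartung [6] let a barrier method start anywhere by shifting each constraint by its current violation. They recommend renewing the shifts at every step, so that no violated constraint ever gets worse. They prove that the interior is reached after finitely many steps, but do not bound the work. We ask what this monotonicity costs when it is imposed at every point where gradients are computed. The same requirement underlies the descent methods of multicriteria optimization [4].

For smooth convex problems, the bounds for multicriteria descent [5] and for the feasible method of [1] are of order $1/\varepsilon$ at accuracy $\varepsilon$. The methods of [3], [13], [14] attain the optimal order $1/\sqrt\varepsilon$, but they compute gradients at auxiliary points where the functions may increase. So do the monotone variants in [12]. Once such points are allowed, monotonicity is no restriction, since a method can remain at its start until it knows the answer.

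For a single function, a search along a line or plane reconciles descent with the optimal rate. This idea goes back to Nemirovski, cf. [8], [11]. I know of no earlier result of this kind for arbitrarily many functions that must all decrease.

The answer depends on what the method learns between its iterates. In the setting of the summary, the results are as follows.

| Information between iterates | Upper bound | Lower bound |
|---|---|---|
| none | $O(\kappa)$ | $\Omega(\kappa)$, deterministic methods |
| yes/no tests, $m\ge\kappa$ | $O(\kappa)$ | $\Omega(\kappa)$, also randomized methods |
| yes/no tests, $m\le\kappa$ | $O(\sqrt{m\kappa}\log(2\kappa/m))$ | $\Omega(m)$, also randomized methods |
| constraint values at trial points | $O(\sqrt\kappa)$ | $\Omega(\sqrt\kappa)$, deterministic methods |

Thus with many constraints no line search accelerates a descent method, whereas a correction computed from rejected values does. The correction is a relative of the second-order correction used against the Maratos effect [7]. Projection onto linearized constraints is taken from level methods, cf. [3]. Our barrier method combines the proximal analytic centres of [9] with a barrier that, as in [6], vanishes for large slacks.

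## 2. The methods

Write the constraints $g_i(x)\ge0$ of [6] as $h_i(x)\le0$, and let

$$X:=\{x\in\mathbf R^n\mid h_i(x)\le0,\ i=1,\dots,m\},\qquad X^0:=\{x\in\mathbf R^n\mid h_i(x)<0,\ i=1,\dots,m\}.$$

The starting point $x_0$ is arbitrary. We assume that

$$\text{each }h_i:\mathbf R^n\to\mathbf R\text{ is convex and has an }L\text{-Lipschitz gradient},\tag{1}$$

$$\text{some }x^\circ\text{ satisfies }\|x^\circ-x_0\|\le R\text{ and }h_i(x^\circ)\le-\sigma<0\text{ for all }i.\tag{2}$$

Put

$$\kappa:=LR^2/\sigma,\qquad \omega:=1+\log\Big(1+\max_i[h_i(x_0)]_+/\sigma\Big).$$

By enlarging $R$ we may assume $\kappa\ge2$. Write $l_i(y;x):=h_i(x)+\langle\nabla h_i(x),y-x\rangle$. By [10, Theorem 2.1.5],

$$\frac1{2L}\|\nabla h_i(y)-\nabla h_i(x)\|^2\le h_i(y)-l_i(y;x)\le\frac L2\|y-x\|^2.\tag{3}$$

The same holds for convex combinations of the $h_i$.

Let $v_i(x):=[h_i(x)]_+$. A step from $x$ to $x'$ is a **descent step** if

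$$h_i(x')<v_i(x)\quad\text{for all }i.\tag{4}$$

This says that $x'$ lies in the sequential region of [6] built at $x$ with zero barrier parameters. A **descent method** takes only descent steps and receives all values and gradients at its iterates. The information it receives elsewhere is specified in each statement. We count evaluations and tests. The auxiliary convex programs below use only data already obtained and are assumed to be solved exactly.

**Scheme A (corrected trial points).** The parameters are $\eta>0$ and $0<\alpha\le1/4$. For a constraint put $c_i(x):=-\eta$. For later use we also allow some $h_i$ to be *objectives*, for which $v_i(x):=h_i(x)$ and $c_i(x):=h_i(x)-\eta$. In both cases

$$w_i(x):=v_i(x)-c_i(x)\ge\eta .$$

Put $z_{-1}:=x_0$. At the iterate $x_k$, let $z_k$ be the projection of $z_{k-1}$ onto

$$S_k:=\{y\mid l_i(y;x_k)\le c_i(x_k)\text{ for all }i\}.$$

The scheme stops if $S_k$ is empty.

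A *trial* with parameter $a$ evaluates all $h_i$ at $y=x_k+a(z_k-x_k)$. Put $r(a):=\sqrt{\eta/(32La)}$. The trial *succeeds* if some $u$ satisfies

$$\|u\|\le a\,r(a),\qquad h_i(y)+l_i(x_k+u;x_k)\le2v_i(x_k)-\tfrac a2w_i(x_k)\quad\text{for all }i.\tag{5}$$

In that case

$$x_{k+1}:=\tfrac12y+\tfrac12(x_k+u).\tag{6}$$

After a failure, $a$ is halved and $x_k,z_k$ are kept. A *cycle* begins with $a=\alpha$ and ends after five consecutive successes. Then the next cycle begins.

**Scheme B (barrier and line search).** The parameter is $\alpha\in[1/\kappa,1/2]$. Put

$$\beta:=8mL\alpha/\sigma,\qquad S:=18L\alpha R^2,\qquad s_i(y;x):=-\sigma/2-l_i(y;x).$$

Define the concave truncated barrier

$$\varphi(s):=\begin{cases}-\infty,&s\le0,\\ \log(s/S)+1-s/S,&0<s\le S,\\ 0,&s\ge S.\end{cases}$$

The scheme keeps an anchor $c$, initially $x_0$. At the iterate $x$ it finds the maximizer $z$ in

$$F(x,c):=\max_y\Big\{\sum_i\varphi(s_i(y;x))-\frac\beta2\|y-c\|^2\Big\}.\tag{7}$$

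Put $\lambda_i:=\varphi'(s_i(z;x))$ and $\Lambda:=\sum_i\lambda_i$. While $\Lambda>4m/\sigma$, the scheme replaces $c$ by $z$ and solves (7) again.

It then searches along $x(t):=x+t(z-x)$. Call $t$ *good* if $s_i(z;x(t))\ge0$ for all $i$. A *test* asks only whether a point is a descent step from the current iterate.

If $x(\alpha)$ passes the test, the scheme moves there and the search ends. Otherwise it sets $t=0$, $T=\alpha$ and, while $T-t\ge1/(9\kappa)$, tests the midpoint:

- If the test fails, $T$ becomes the midpoint.
- If it passes, the scheme moves there. If the midpoint is good, it becomes $t$. Otherwise the search ends.

If this loop finishes without ending the search, the scheme moves to $x(T)$. After each search it returns to (7).

The costs of these schemes, and the limits on other descent methods, are given by the following

**Theorem:** Let (1) and (2) hold. All implied constants are absolute.

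(i) With $\eta=\sigma$ and $\alpha=\min\{1/4,\sqrt{\omega/\kappa}\}$, Scheme A is a descent method. It reaches $X^0$ after

$$O(\sqrt{\kappa\omega}+\omega)$$

trials, and hence after at most as many steps.

(ii) If $m\le\kappa$ and $\alpha=\min\{1/2,\sqrt{\omega/(m\kappa)}\}$, Scheme B is a descent method. It reaches $X^0$ after

$$O\big(\sqrt{m\kappa\omega}\,\log(2\kappa\omega/m)+\omega\big)$$

steps and tests.

(iii) Let $m\ge2$ and $n=\lfloor m/2\rfloor+1$. Consider a possibly randomized descent method whose only further information consists of answers to yes/no questions about the problem. The questions may be arbitrary. Suppose that, on every problem satisfying (1), (2) and $h_i(x_0)=\sigma$ for all $i$, it reaches $X^0$ with probability at least $1/2$ using at most $N$ steps and $Q$ questions. Then

$$N>\kappa/2304\qquad\text{or}\qquad N+Q\ge(m-13)/12 .$$

(iv) Without any information between iterates, $O(\kappa\omega)$ descent steps suffice. In sufficiently large dimension, every deterministic descent method of this kind needs at least $\kappa/32$ steps on some problem with $m=1$ and $h_1(x_0)=\sigma$.

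**Proof:** (i) We prove three facts about Scheme A, allowing objectives.

*a) A successful trial gives*

$$h_i(x_{k+1})\le v_i(x_k)-\tfrac a5w_i(x_k)\quad\text{for all }i.\tag{8}$$

By convexity, (3) and (5),

$$h_i(x_{k+1})\le\tfrac12h_i(y)+\tfrac12l_i(x_k+u;x_k)+\tfrac L4\|u\|^2\le v_i(x_k)-\tfrac a4w_i(x_k)+\tfrac{a\eta}{128}.$$

This implies (8). Hence every step is a descent step, and $c_i(x_k)$ is nonincreasing in $k$.

*b) Suppose that a trial with parameter $a$ fails at $x_k$, that the next five trials succeed, and that $S_{k+5}\neq\emptyset$. Then*

$$\sum_{j=k+1}^{k+5}\|z_j-z_{j-1}\|^2>\frac{r(a)^2}5=\frac{\eta}{160La}.\tag{9}$$

Write $x=x_k$, $z=z_k$, $r=r(a)$ and $y=x+a(z-x)$. Since (5) has no solution, the minimax theorem gives a convex combination of its inequalities that fails for every $u$ in the ball. Let $h,v,w,c$ be the corresponding combinations of $h_i,v_i(x),w_i(x),c_i(x)$, and put $g:=\nabla h(x)$. Then

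$$h(y)+h(x)-ar\|g\|>2v-\tfrac a2w .$$

As $h(x)\le v$, this gives

$$h(y)>v-\tfrac a2w+ar\|g\|.\tag{10}$$

Assume that (9) is false. By the Cauchy–Schwarz inequality, $\|z_j-z\|\le r$ for $k\le j\le k+5$.

The five successful trials have parameter $a/2$, and $r(a/2)=\sqrt2\,r$. By (6), each moves the iterate a fraction $a/4$ of the way to a point within $(1+\sqrt2)r$ of $z$. Put

$$t:=1-(1-a/4)^5,\qquad y':=x+t(z-x),\qquad \hat x:=x_{k+5}.$$

Then $\|\hat x-y'\|\le(1+\sqrt2)tr$. Since $a\le1/4$, we also have $a\le t\le5a/4<1/2$.

Let $\hat l$ be the linearization of $h$ at $\hat x$, and put $d:=\|\nabla h(\hat x)-g\|$. From (3), and from $z_{k+5}\in S_{k+5}$ together with a),

$$\hat l(x)\le h(x)-\frac{d^2}{2L},\qquad \hat l(z)\le c+r(\|g\|+d).$$

The upper bound in (3) now gives

$$\begin{aligned}h(y')&\le(1-t)\hat l(x)+t\,\hat l(z)+3Lt^2r^2\\ &\le(1-t)h(x)+t(c+r\|g\|)+\Big(trd-\frac{d^2}{4L}\Big)+3Lt^2r^2\\ &\le(1-t)h(x)+t\big(c+r\|g\|+4Ltr^2\big).\end{aligned}$$

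Here $4Ltr^2\le5\eta/32<\eta/2$. Since $y=(1-a/t)x+(a/t)y'$, convexity yields

$$h(y)\le(1-a)h(x)+a\big(c+r\|g\|+\eta/2\big)\le v-\tfrac a2w+ar\|g\|.$$

This contradicts (10) and proves (9).

*c) Consider a finite run. Suppose that some $\bar x$ satisfies $\|\bar x-x_0\|\le D$ and $h_i(\bar x)\le c_i(x_k)$ for every $i$ and every iterate. Put $K:=LD^2/\eta$, and let $\alpha\ge1/(32K)$. Then no $S_k$ is empty, and all but at most $1690K\alpha$ trials are successes with $a=\alpha$.*

By convexity $\bar x\in S_k$ for all $k$. The projections therefore satisfy

$$\|z_k-\bar x\|\le D,\qquad \sum_k\|z_k-z_{k-1}\|^2\le D^2.\tag{11}$$

We show by induction that $\|x_k-\bar x\|\le2D$ and that a trial can fail only if $a>1/(9K)$. Given the distance bound, (3) implies

$$h_i(y)\le(1-a)h_i(x_k)+a\,c_i(x_k)+\tfrac92La^2D^2.$$

So $u=0$ solves (5) whenever $a\le1/(9K)$. Every parameter used is thus either $\alpha$ or larger than $1/(18K)$, which gives $r(a)\le D$. By (6), $x_{k+1}$ is a convex combination of $x_k$ and $z_k+u/a$. Both lie within $2D$ of $\bar x$, and the induction is complete.

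A cycle with $j\ge1$ failures contains at most $5j+5\le10\cdot2^{j-1}$ trials. Its last failure has parameter $\alpha2^{1-j}$. If the cycle is complete, (9) shows that it contributes more than $2^{j-1}\eta/(160L\alpha)$ to the sum in (11). Different cycles contribute disjoint terms. Hence the complete cycles with failures contain at most $1600K\alpha$ trials in total.

An unfinished cycle with $j\ge1$ failures has $2^{j-1}<9K\alpha$, so it contains at most $90K\alpha$ trials. All remaining trials are successes with $a=\alpha$. This proves c).

Now take constraints only, with $\eta=\sigma$, $\bar x=x^\circ$ and $D=R$. Put $W_k:=\sigma+\max_i v_i(x_k)\ge\sigma$. If $x_{k+1}\notin X^0$, then (8) gives $W_{k+1}\le(1-a/5)W_k$. At most $1+5\omega/\alpha$ successes with $a=\alpha$ therefore occur before $X^0$ is reached. By c), the number of trials is at most

$$1+5\omega/\alpha+1690\kappa\alpha,$$

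which proves (i).

(ii) We use the potential

$$U:=F(x,c)+\beta\|c-x^\circ\|^2 .$$

Initially $U\le\beta R^2=8m\kappa\alpha$. By convexity $s_i(x^\circ;x)\ge\sigma/2$ for every $x$. Inserting $x^\circ$ in (7) and using $\kappa\alpha\ge1$ gives

$$U\ge-m\log(36\kappa\alpha)\ge-4m\kappa\alpha.\tag{12}$$

*a) Changes of the anchor.* The optimality condition for (7) is

$$\beta(z-c)=-\sum_i\lambda_i\nabla h_i(x).\tag{13}$$

Since $\lambda_is_i(z;x)\le1$,

$$\beta\langle z-c,x^\circ-z\rangle=\sum_i\lambda_i\big(s_i(x^\circ;x)-s_i(z;x)\big)\ge\sigma\Lambda/2-m.$$

Equivalently,

$$\beta\|z-x^\circ\|^2+\beta\|z-c\|^2\le\beta\|c-x^\circ\|^2+2m-\sigma\Lambda.\tag{14}$$

Concavity of $\varphi$ and (13) also give $F(x,z)\le F(x,c)+\beta\|z-c\|^2$. Each change of the anchor therefore lowers $U$ by at least $2m$ and brings $c$ closer to $x^\circ$. By (12), the anchor loop is finite. It uses no evaluations.

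Thus $\|c-x^\circ\|\le R$ throughout, and (14) gives $\|z-x^\circ\|^2\le R^2+2m/\beta\le2R^2$. All iterates are convex combinations of $x_0$ and such points $z$. Consequently $\|z-x\|\le3R$.

*b) The line search.* Let $0\le t<t'\le\alpha$ and $\theta:=(1-t')/(1-t)$, so that $x(t')=\theta x(t)+(1-\theta)z$. If $t'$ is good, linearization at $x(t')$ gives

$$h_i(x(t'))\le\theta h_i(x(t))-(1-\theta)\sigma/2.\tag{15}$$

So a parameter that fails the test is not good.

If instead $t$ is good, linearization at $x(t)$ and (3) give (15) with the additional term $\frac92L(t'-t)^2R^2$. As $1-\theta\ge t'-t$, the move is a descent step when $t'-t<1/(9\kappa)$. The parameter $0$ is good, so this applies to the final move to $x(T)$.

All moves are therefore descent steps. A search either ends at the good parameter $\alpha$ after one test, or ends at a parameter that is not good after $O(\log(2\kappa\alpha))$ tests and steps. By (15), each search of the first kind multiplies $\max_ih_i+\sigma/2$ by at most $1-\alpha$. There are at most $1+\omega/\alpha$ of these before $X^0$ is reached.

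*c) The change of the potential in a search.* Let the search end at $x'=x(t)$. Put

$$s_i:=s_i(z;x),\qquad \Delta_i:=\nabla h_i(x')-\nabla h_i(x),$$

$$\rho_i:=s_i-s_i(z;x')=h_i(x')-l_i(x';x)+\frac{1-t}{t}\langle\Delta_i,x'-x\rangle.$$

Adding (3) to its copy with the two points exchanged gives

$$\|\Delta_i\|^2/L\le\langle\Delta_i,x'-x\rangle\le L\|x'-x\|^2.$$

Hence

$$\frac{\|\Delta_i\|^2}{2L\alpha}\le\rho_i\le9L\alpha R^2=\frac S2.\tag{16}$$

In the definition of $F(x',c)$, bound each term $\varphi$ by its tangent at $s_i$. By (13), maximization over $y$ then gives

$$F(x',c)\le F(x,c)-\sum_i\lambda_i\rho_i+\frac1{2\beta}\Big\|\sum_i\lambda_i\Delta_i\Big\|^2 .$$

By (16) and $\Lambda\le4m/\sigma$,

$$\Big\|\sum_i\lambda_i\Delta_i\Big\|^2\le\Lambda\sum_i\lambda_i\|\Delta_i\|^2\le\beta\sum_i\lambda_i\rho_i .$$

So every search lowers $U$ by at least $\frac12\sum_i\lambda_i\rho_i\ge0$.

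If $t$ is not good, then $s_i<\rho_i\le S/2$ for some $i$. For this index $\lambda_i=1/s_i-1/S>1/(2s_i)$, and $U$ falls by at least $1/4$. By (12), there are at most $48m\kappa\alpha$ such searches. The total number of steps and tests is

$$O\big(\omega/\alpha+m\kappa\alpha\log(2\kappa\alpha)\big),$$

which proves (ii).

(iii) Put

$$q:=\lfloor m/2\rfloor,\quad \rho:=\frac R{\sqrt2},\quad\gamma:=\frac{8\sigma}{\rho},\quad T:=\frac{\sigma}{4\gamma},\quad \delta:=\frac{3\gamma}{2L},\quad G:=\frac{6\sigma\sqrt q}{\rho}.$$

Let $\psi(u)$ equal $0$ for $u\le0$, $Lu^2/2$ for $0\le u\le\delta$, and $\frac32\gamma(u-\delta/2)$ for $u\ge\delta$. Put $\tau_j:=(j-1)T/q$, and choose independent uniform signs $e_1,\dots,e_q$. For $x=(t,y)\in\mathbf R\times\mathbf R^q$ define

$$h_{j,\pm}(t,y):=\sigma-\gamma t\pm Gy_j+\mathbf 1_{\{e_j=\pm1\}}\,\psi(t-\tau_j).$$

If $m$ is odd, repeat one constraint. Take $x_0=0$.

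Condition (1) holds, and all initial values equal $\sigma$. At the point $t=\rho$, $y_j=-e_j\psi(\rho-\tau_j)/(2G)$, every constraint is at most $\sigma-8\sigma+6\sigma=-\sigma$. This point has norm at most $R$, so (2) holds.

Along a sequence of descent steps all values stay at most $\sigma$. Moreover,

$$h_{j,+}+h_{j,-}=2\sigma-2\gamma t+\psi(t-\tau_j)$$

is strictly decreasing in $t$ and is at least $3\sigma/2$ for $t\le T$. While $t\le T$, every constraint is therefore violated and every descent step increases $t$. Reaching $X^0$ requires passing $t=T$.

Consider a step from $(t,y)$ to $(t',y')$ with $t<T$. Call $j$ *exposed* in this step if

$$t\le\tau_j<t+\tfrac13\big(\min\{t',T\}-t\big)-\delta/2 .$$

For such $j$ we have $\psi(t-\tau_j)=0$ and

$$\psi(t'-\tau_j)\ge\tfrac32\gamma(t'-\tau_j-\delta/2)>\gamma(t'-t).$$

The constraint carrying $\psi$ can then decrease only if

$$e_j(y_j'-y_j)<0.\tag{17}$$

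Suppose that $N\le\kappa/2304=T/(3\delta)$. The $\tau_j$ have spacing $T/q$. A run that passes $T$ within $N$ descent steps thus exposes at least

$$\frac qT\Big(\frac T3-\frac{N\delta}2\Big)-N\ge\frac q6-N\tag{18}$$

indices in total.

Fix the random choices of the method and a string of $Q$ answers. Run the method with these answers, whether or not they are true. Stop after $N$ steps, at the first step violating (4), or when $t\ge T$.

The values and gradients seen up to an iterate with first coordinate $t$ do not depend on the signs with $\tau_j\ge t$. Given the history, those signs are still independent and uniform. By (17), a step exposing $E$ indices is therefore a descent step with conditional probability at most $2^{-E}$. It follows that

$$2^{\text{number of indices exposed so far}}\cdot\mathbf 1_{\{\text{all steps so far satisfy (4)}\}}$$

is a supermartingale starting at $1$. By (18), the run passes $T$ through descent steps with probability at most $2^{N-q/6}$.

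A successful run with true answers agrees with one of these $2^Q$ runs. Averaging over the random choices gives $1/2\le2^{Q+N-q/6}$. Hence $N+Q\ge q/6-1\ge(m-13)/12$.

(iv) Let $z$ be the projection of $x_0$ onto $\{y\mid l_i(y;x)\le-\sigma\text{ for all }i\}$, and move to $x':=x+a(z-x)$ with $a=1/(4\kappa)$. All these points lie within $R$ of $x_0$, so (3) gives

$$h_i(x')+\sigma/2\le(1-a)\big(h_i(x)+\sigma/2\big).$$

These are descent steps, and $O(\kappa\omega)$ of them suffice.

For the lower bound put $x_0=0$, $\rho:=R/\sqrt2$ and $\gamma:=2\sigma/\rho$. Let $e$ be a unit vector and $h(x):=\sigma-\gamma\langle e,x\rangle$. The method must raise $t=\langle e,x\rangle$ monotonically from $0$ beyond $\rho/2$. If it takes fewer than $\kappa/32$ steps, some step from a level $\bar t\le\rho/2$ raises $t$ by $d>4\gamma/L$.

Choose a unit vector $e'$ orthogonal to $e$ and to all iterates of this run. Define

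$$\tilde h(x):=h(x)+\tfrac L4\big[\langle e-e',x\rangle-\bar t\,\big]_+^2 .$$

This function satisfies (1), and it satisfies (2) at $\rho(e+e')$. It returns the same data as $h$ at all iterates before the long step, so the method takes that step on $\tilde h$ too. But the step changes $\tilde h$ by $Ld^2/4-\gamma d>0$, contrary to (4). ■

**Corollary:** Let (1) and (2) hold, and let $X$ lie within distance $R$ of $x_0$. Let $f_1,\dots,f_p$ be convex objectives with $L$-Lipschitz gradients. Let $\Omega\ge\sigma$ be a known bound on $\max_Xf_j-\min_Xf_j$ for all $j$, and put

$$\operatorname{gap}(x):=\max_{y\in X}\min_j\big(f_j(x)-f_j(y)\big).$$

For $0<\varepsilon\le\Omega$, a descent method finds $x\in X^0$ with $\operatorname{gap}(x)\le\varepsilon$ after

$$O\Big(\sqrt{\kappa\omega}+\omega+\sqrt{\kappa\Omega/\varepsilon}\Big)$$

trials and steps. Once it has entered $X^0$, it stays there, and every step strictly decreases every $f_j$. For $p=1$ the gap is $f_1(x)-\min_Xf_1$.

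**Proof:** Reach $X^0$ by part (i). Multiply the objectives by $\sigma/\Omega\le1$. Their gradients remain $L$-Lipschitz, and their ranges on $X$ now have length at most $\sigma$. We measure the gap in these units.

Suppose that the current point has gap at most $\Delta\le\sigma$. Restart Scheme A there, with the constraints and objectives, and with

$$\eta:=\Delta/4,\qquad K:=4LR^2/\eta,\qquad\alpha:=1/(4\sqrt K).$$

Run it for

$$\lfloor1690K\alpha+10/\alpha\rfloor+1=O(\sqrt K)\tag{19}$$

trials, or until $S_k$ is empty. By (8), every step stays in $X^0$ and decreases every objective.

Assume that the last iterate $\hat x$ has gap at least $\Delta/2$, attained at $y^*\in X$. The point $\bar x:=(1-\eta/\sigma)y^*+(\eta/\sigma)x^\circ$ satisfies

$$h_i(\bar x)\le-\eta,\qquad f_j(\bar x)\le f_j(y^*)+\eta\le f_j(\hat x)-\eta .$$

So (i) c) applies with $D=2R$. The run was not stopped early, and it contains more than $10/\alpha$ successes with $a=\alpha$. By (8), every objective has fallen by more than $2\eta=\Delta/2$. The initial gap was then larger than $\Delta$, a contradiction.

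Each run thus halves the bound on the gap. Summing (19) over $\Delta=\sigma,\sigma/2,\dots$ down to $\sigma\varepsilon/\Omega$ gives the result. ■

**Remark:** The order $\sqrt\kappa$ in (i) cannot be improved by giving up descent. This is the classical lower bound of [8]. To see that it holds with initial violation $\sigma$, take $\gamma^2=L\sigma/(2N)$ and

$$h(t)=\sigma-\gamma t_1+\frac L8\sum_{j=1}^{2N}(t_j-t_{j+1})^2,\qquad t_{2N+1}:=0 .$$

Its minimum is $-\sigma$, and (2) holds with $\kappa=64N^2$. However, $h\ge0$ wherever only the first $N$ coordinates are nonzero. Each evaluation reveals at most one new coordinate. By the standard rotation argument [2], [8], every deterministic first-order method therefore needs at least $N=\sqrt\kappa/8$ evaluations on some rotated copy of $h$ in a space of sufficiently large dimension.

**Method**

*Step 1:* From an arbitrary $x_0$, run Scheme A on the constraints with the parameters of (i) until an iterate lies in $X^0$. Multiply the objectives by $\sigma/\Omega$ and put $\Delta:=\sigma$.

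*Step $\mu\ge2$:* Stop if $\Delta\le\sigma\varepsilon/\Omega$. Otherwise restart Scheme A at the current point, with the objectives included and with the parameters and trial limit of (19). Then halve $\Delta$.

## 3. Conclusion

Under (1) and (2), and for initial violations of order $\sigma$, the monotonicity recommended in [6] can be imposed at every gradient evaluation for a constant factor in the worst-case number of evaluations. The reason is inequality (9). If no short correction repairs a trial point, the next few iterates produce a deep cut, and (11) limits the total depth of such cuts.

Part (iii) explains why the trial values are used individually. It covers Armijo and Wolfe tests, and also the values of a scalar barrier or merit function when each binary digit is counted as a question. For bounded $\omega$, parts (ii) and (iii) locate the threshold: methods of this kind can finish with $o(\kappa)$ steps and tests exactly when $m=o(\kappa)$.

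The exact order for yes/no tests when $1\ll m\ll\kappa$ is not determined here, nor is the best dependence on $\omega$. Unlike the convergence theorem of [6], the results require convexity and Lipschitz gradients. They count evaluations, not the arithmetic in the auxiliary programs.
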